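# SHARP LIMITS ON BLIND SINR MAXIMIZATION BY EQUIVARIANT ADAPTIVE ICA NEAR ORTHOGONAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear mixture with white Gaussian noise, the filters that maximize the signal-to-interference-and-noise ratio (SINR) form a stationary point of the EASI algorithm only if the mixing matrix has orthogonal columns. We determine how much a different update can gain near such mixtures. We consider all serial one-sample updates that commute with phase rotations, set the gain of each output through a common real function of its own modulus, and grow at most like $\exp(\|\mathbf y\|^p)$ for some $p<2$. Whitening is not required.

When the columns depart from orthogonality by $\theta$, a nondegenerate stationary point of EASI has an SINR loss of order $\theta^2$. We prove that, for generic source laws and powers with quarter-turn symmetry, no update in the class can make this loss smaller in order than $\theta^6$. The constant modulus update attains that order. For generic circular sources the limit is $\theta^{10}$, and we construct a nonlinearity that attains it. Up to scaling, its gain function is the only one that can beat $\theta^6$ on an open set of circular sources.

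***Index Terms*—** Independent Component Analysis, Equivariant Algorithms, Generalized Eigenfilters, Constant Modulus Algorithm, Lower Bounds

## 1. INTRODUCTION

Adaptive algorithms for independent component analysis (ICA) are usually derived without noise, but they often perform well in its presence. The paper [1] studies this for EASI [2]. Its benchmark is the SINR-maximizing generalized eigenfilter (M-GEF), which is the Wiener filter up to scale. It shows that the M-GEF transformation is a stationary point of cubic EASI exactly when the mixing matrix has orthogonal columns. The obstruction is the whitening term, and [1] points out that some ICA algorithms have no such constraint. This raises the question of what a better update could achieve.

The closest earlier results concern particular criteria. Constant modulus (CM) receivers [3] lie close to Wiener receivers, with explicit bounds on the excess error [4, 5]. A variant of FastICA with small SINR bias is proposed in [6]. The Wiener filter can also be obtained exactly in two stages, by identifying the mixing directions and then using the observation covariance [7]. That method keeps statistics other than the demixing matrix. We know of no earlier lower bound that holds for every choice of nonlinearity in a direct recursion.

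In this paper we prove such a bound and show that it is sharp. We consider phase-equivariant one-sample updates of moderate growth, in which each output controls its own gain through a common function. Their off-diagonal entries may depend on all outputs and need not be continuous. We follow a nondegenerate stationary point as the channel moves a distance $\theta$ from orthogonality. For generic source laws and powers, the smallest possible SINR loss has order $\theta^6$ under quarter-turn symmetry and $\theta^{10}$ under circular symmetry. The CM update is therefore order-optimal in the first class, while a new update improves on it in the second. If the outputs are normalized in power, as in EASI, the $\theta^6$ bound holds at almost all source powers even for an update designed for QPSK sources.

As in the semiparametric theory of ICA [8], we treat the source laws as unknown parameters. The main step reduces the problem to signed mixtures of Gaussian laws, for which it can be solved explicitly.

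## 2. NOISY MODEL AND SINR LOSS

The observation is $\mathbf x=\mathbf A\mathbf s+\boldsymbol\eta$, where $\mathbf A\in\mathbb C^{N\times N}$ is invertible, $N\ge2$, and $\boldsymbol\eta\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ with $\sigma>0$. The sources and the noise are mutually independent.

Call a Borel function *moderate* if it is bounded by $C\exp(\|\mathbf y\|^p)$ for some $C$ and some $p<2$. We use two classes of unit-variance source laws, each required to integrate all moderate functions:

- $\mathcal S_4$ consists of the laws invariant under $s\mapsto is$, such as QPSK, square QAM and 8-PSK.
- $\mathcal S_\infty\subset\mathcal S_4$ consists of the circular laws, which are invariant under all rotations.

Laws are said to converge if they converge weakly and $\mathrm E\exp(|s|^p)$ stays bounded for each $p<2$. Finite constellations are dense in $\mathcal S_4$.

With $\mathbf C_x=\mathbf A\mathbf A^H+\sigma^2\mathbf I$, the M-GEF output is [1]

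$$\mathbf z=\mathbf A^H\mathbf C_x^{-1}\mathbf x=\mathbf G\mathbf s+\mathbf n,\qquad \mathbf G=\mathbf I-(\mathbf I+\mathbf A^H\mathbf A/\sigma^2)^{-1}.\tag{1}$$

Its covariance is $\mathbf G$, and $\mathbf n\sim\mathcal{CN}(0,\mathbf G-\mathbf G^2)$. Every Hermitian $\mathbf G$ with $0<\mathbf G<\mathbf I$ occurs. Write

$$\mathbf G=\mathbf G_0+\boldsymbol\Delta,\qquad \mathbf G_0=\operatorname{diag}(g_1,\dots,g_N),\qquad\theta=\|\boldsymbol\Delta\|,$$

where $\boldsymbol\Delta$ has zero diagonal. The maximal SINR of source $n$ is $\lambda_n=g_n/(1-g_n)$. We let $\boldsymbol\Delta\to0$ with $\mathbf G_0$ fixed. By (1), $\theta$ is then comparable to the largest absolute cosine between two columns of $\mathbf A$.

Any demixing matrix can be written as $\mathbf B=\mathbf K\mathbf A^H\mathbf C_x^{-1}$, with output $\mathbf y=\mathbf K\mathbf z$. Let $\rho_n$ be the SINR of $y_n$ with respect to $s_n$. The *loss* is

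$$L(\mathbf K,\mathbf G)=\max_n\log(\lambda_n/\rho_n).$$

The symbol $\asymp$ denotes equality up to positive constant factors.

**Lemma 1** *Let $\mathbf D$ be positive diagonal. For $(\mathbf K,\mathbf G)$ near $(\mathbf D,\mathbf G_0)$, we have $L\asymp\sum_{j\ne n}|K_{nj}|^2$.*

*Proof.* Let $\mathbf k$ be row $n$ of $\mathbf K$ and $\mathbf e_n$ the $n$-th coordinate vector. Then $\rho_n=\gamma/(1-\gamma)$, where

$$\gamma=\frac{|\mathbf k\mathbf G\mathbf e_n|^2}{\mathbf k\mathbf G\mathbf k^H}=g_n\left(1-\frac{\mathbf k\mathbf G^{(n)}\mathbf k^H}{\mathbf k\mathbf G\mathbf k^H}\right),\qquad \mathbf G^{(n)}=\mathbf G-\frac{\mathbf G\mathbf e_n\mathbf e_n^T\mathbf G}{g_n}.\tag{2}$$

Row and column $n$ of $\mathbf G^{(n)}$ vanish. The remaining block is a positive definite Schur complement. ∎

## 3. EQUIVARIANT RULES AND THEIR ORDER

**Definition 1** A *rule* is a recursion $\mathbf B_{t+1}=\mathbf B_t-\mu\mathbf U(\mathbf y_t)\mathbf B_t$, with $\mathbf y_t=\mathbf B_t\mathbf x_t$, such that

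1. $\mathbf U:\mathbb C^N\to\mathbb C^{N\times N}$ is moderate;
2. $\mathbf U(\boldsymbol\Phi\mathbf y)=\boldsymbol\Phi\mathbf U(\mathbf y)\boldsymbol\Phi^H$ for all diagonal unitary $\boldsymbol\Phi$;
3. $U_{nn}(\mathbf y)=m(|y_n|^2)$ for one real function $m$, called the *gain function*.

With a componentwise phase-preserving nonlinearity of moderate growth, both EASI and the natural gradient algorithm [9] are rules. For EASI, $m(t)=t-1$.

As in [1, 2], a stationary point is a zero of the mean update

$$\mathbf F(\mathbf K,\mathbf G)=\mathrm E\,\mathbf U(\mathbf K\mathbf z).$$

For invertible $\mathbf K$, derivatives can be placed on the Gaussian noise density. Thus $\mathbf F$ is smooth, and its derivatives are jointly continuous in $\mathbf K$, $\mathbf G$ and the source laws. We remove the irrelevant output phases by taking the diagonal of $\mathbf K$ real. The diagonal of $\mathbf F$ is real as well.

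If $\mathbf G=\mathbf G_0$ and $\mathbf K=\mathbf D=\operatorname{diag}(d_n)$, the outputs are independent and quarter-turn symmetric. The off-diagonal entries of $\mathbf F$ then vanish, so stationarity reduces to

$$\mathrm E\,m(|y_n|^2)=0,\qquad n=1,\dots,N.\tag{3}$$

**Definition 2** An *operating point* consists of source laws, a matrix $\mathbf G_0$, and a positive diagonal $\mathbf D$ satisfying (3). Let $\mathcal J$ be the derivative at zero of $\boldsymbol\varepsilon\mapsto\mathbf F((\mathbf I+\boldsymbol\varepsilon)\mathbf D,\mathbf G_0)$ on the real vector space of matrices with real diagonal. The point is *regular* if $\mathcal J$ is invertible, and *stable* if the eigenvalues of $\mathcal J$ have positive real parts.

At a regular point, the implicit function theorem gives a unique smooth branch $\mathbf K(\mathbf G)$ of stationary points through $\mathbf D$. The *order* of the point is the supremum of all $k$ such that $L(\mathbf K(\mathbf G),\mathbf G)=O(\theta^k)$.

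**Lemma 2** *At a regular operating point, equations (3) have a smooth diagonal solution $\mathbf K=\mathbf D(\mathbf G)=\mathbf D+O(\theta^4)$. The residual $\mathbf Z(\mathbf G)=\mathbf F(\mathbf D(\mathbf G),\mathbf G)$ satisfies*

$$L(\mathbf K(\mathbf G),\mathbf G)\asymp\|\mathbf Z(\mathbf G)\|^2.$$

*Proof.* The entry $F_{nn}$ depends only on row $n$ of $\mathbf K$. By the symmetries $y_j\mapsto-y_j$, its differential at the operating point is a multiple of $\varepsilon_{nn}$. Regularity makes this multiple nonzero, so $\mathbf D(\mathbf G)$ exists and is smooth.

Replacing the interference $\sum_k\Delta_{nk}s_k$ in $z_n$ by a circular Gaussian variable of equal variance gives the law of $z_n$ at $\boldsymbol\Delta=0$. The two variables have the same moments through degree three. Taylor's formula, applied to the gain function smoothed by the noise, gives $F_{nn}(\mathbf D,\mathbf G)=O(\theta^4)$. Hence $\mathbf D(\mathbf G)=\mathbf D+O(\theta^4)$.

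Now write $\mathbf K(\mathbf G)=(\mathbf I+\boldsymbol\varepsilon)\mathbf D(\mathbf G)$, where $\boldsymbol\varepsilon=O(\theta)$. Then

$$0=\mathbf Z+\mathcal J\boldsymbol\varepsilon+O(\theta\|\boldsymbol\varepsilon\|),\tag{4}$$

so $\|\boldsymbol\varepsilon\|\asymp\|\mathbf Z\|$. Since $Z_{nn}=0$, equation (4) also gives $\varepsilon_{nn}=O(\theta\|\boldsymbol\varepsilon\|)$. The off-diagonal part of $\boldsymbol\varepsilon$ therefore dominates, and Lemma 1 applies. ∎

**Remark 1** The order is twice the degree of the first nonzero Taylor term of $\mathbf Z$. If it equals $k<\infty$, then $L\asymp\theta^k$ along almost every ray of matrices $\boldsymbol\Delta$. Having order at most $k$ is an open condition. For EASI, the Hermitian part of $\mathbf Z$ is $\mathbf D\boldsymbol\Delta\mathbf D$. Its order is therefore 2 at every regular operating point, whatever the nonlinearity.

## 4. THE BEST POSSIBLE ORDERS

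### 4.1. Rules of Orders Six and Ten

Consider the rules

$$U_{nj}(\mathbf y)=\varphi(y_n)\bar y_j,\qquad\varphi(y)=q(|y|^2)y,\qquad m(t)=tq(t),\tag{5}$$

where $\varphi$ is smooth and all its derivatives are moderate. The CM rule has $m(t)=t^2-t$. The new rule has

$$m_*(t)=-\sum_{j\ge0}\frac{(-1)^jt^{2j+1}}{j!\,(2j+1)!}=-t+\frac{t^3}{6}-\frac{t^5}{240}+\cdots.\tag{6}$$

Since $(3j)!\le8^jj!(2j)!$, the entire function $m_*(t)/t$ is bounded by $\exp(2|t|^{2/3})$. Cauchy's estimates give the growth conditions.

Let $\partial,\bar\partial$ be the Wirtinger derivatives and $t=|y|^2$. For any rule (5),

$$\partial\varphi=m',\qquad\partial^2\bar\partial\varphi=(tm'')',\qquad\bar\partial^3\varphi=y^4q'''.$$

Termwise differentiation of (6) gives the identity on which the construction rests:

$$(tm_*'')'=-2m_*.\tag{7}$$

Write $\kappa_{a,b}(s)$ for the joint cumulant of $a$ copies of $s$ and $b$ copies of $\bar s$. In $\mathcal S_4$ it vanishes unless $a\equiv b\pmod4$, and in $\mathcal S_\infty$ it vanishes unless $a=b$.

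**Lemma 3** *Let $\varphi$ and $m$ be as in (5). Let $\mathbf K$ be diagonal and near a fixed positive diagonal matrix, and suppose that $\mathbf y=\mathbf K\mathbf z$ satisfies (3). With $\mathbf T=\mathbf K\mathbf G$ and $j\ne n$,*

$$\mathrm E\,\varphi(y_n)\bar y_j=\sum_{k\ne n}\bar\nu_k\sum_{a+b\in\{3,5\}}\frac{\kappa_{a,b+1}(s_k)}{a!\,b!}\,T_{nk}^a\bar T_{nk}^b\;\mathrm E\,\partial^a\bar\partial^b\varphi(y_n)+O(\theta^6),\tag{8}$$

*where $\nu_j=T_{jj}+O(\theta^2)$ and the other $\nu_k$ are $O(\theta)$.*

*Proof.* Put $e=y_j-(T_{jn}/T_{nn})y_n$, and let $\nu_k$ be the coefficient of $s_k$ in $e$. Then $\nu_n=0$. Because $\mathbf z$ has covariance $\mathbf G$, we also have $\mathrm E\,y_n\bar e=0$. By (3), the left side of (8) equals $\mathrm E\,\varphi(y_n)\bar e$.

We use the cumulant expansion familiar from Stein's method [10]:

$$\mathrm E\,\bar sf(s)=\sum_{a+b\le5}\frac{\kappa_{a,b+1}(s)}{a!\,b!}\,\mathrm E\,\partial^a\bar\partial^bf(s).$$

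For polynomials in $s,\bar s$ of degree at most five, this is the moment–cumulant relation. Apply it to $\varphi(y_n)$ as a function of $s_k$, $k\ne n$. Since $T_{nk}=O(\theta)$, Taylor's formula bounds the error by $O(\theta^6)$. Treat the noise in $e$ by Gaussian integration by parts. The first-derivative terms add up to $\mathrm E[y_n\bar e]\,\mathrm E\,\partial\varphi=0$, and the terms with $a+b$ even vanish by symmetry. ∎

**Proposition 1** *Let the sources belong to $\mathcal S_4$.*

*(i) If their kurtoses $\kappa_{2,2}(s_n)$ are nonzero, the CM rule has, for every $\mathbf G_0$, a regular operating point of order at least 6. It is stable if the kurtoses are negative.*

*(ii) If $\mathrm E s_n^4=0$ for all $n$, every regular operating point of rule (5) with $m=m_*$ has order at least 10. This covers circular and 8-PSK sources.*

*(iii) The rule in (ii) has a stable operating point whenever the sources have constant modulus and all $\lambda_n$ are sufficiently large. This point persists under small changes of the source laws and of $\mathbf G_0$.*

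Part (i) expresses the known closeness of CM and Wiener receivers [4, 5] in the present terms.

*Proof.* Lemma 3 gives $\mathbf Z=O(\theta^3)$ for every rule (5). The cubic terms have $(a,b)=(2,1)$ or $(0,3)$. For $m_*$, the first vanishes by (7) and (3). The second vanishes when $\mathrm E s_k^4=0$, and then $\mathbf Z=O(\theta^5)$. Lemma 2 gives both order bounds.

It remains to find regular points. Let $v_n=\mathrm E|y_n|^2$. Independence and (3) give

$$(\mathcal J\boldsymbol\varepsilon)_{nj}=v_j\,\mathrm E[m'(|y_n|^2)]\,\varepsilon_{nj}\quad(j\ne n),\qquad(\mathcal J\boldsymbol\varepsilon)_{nn}=2\,\mathrm E[|y_n|^2m'(|y_n|^2)]\,\varepsilon_{nn}.\tag{9}$$

For the CM rule, (3) reads $\mathrm E|y_n|^4=v_n$ and has a unique solution $d_n>0$. The two expectations in (9) equal $-\kappa_{2,2}(s_n)(d_ng_n)^4/v_n$ and $v_n$. This proves (i).

For (iii), regard $m_*(t)/t$ as a function of $X=t^2$. It equals $-1$ at zero. Alternating-series bounds show that its derivative on $[0,8]$ is at least $1/6-X/120>0$, and that its value at $8$ is at least $1/15$. Thus $m_*$ has a zero $t_0>0$ with $m_*'(t_0)>0$.

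If $|s_n|=1$ and $g_n\to1$, the function $a\mapsto\mathrm E\,m_*(a|z_n|^2)$ converges to $m_*(a)$ locally in $C^1$. Hence (3) has a solution with $d_n^2\to t_0$, and both expectations in (9) have positive limits. Persistence follows from regularity. ∎

### 4.2. The Lower Bound

Let $\Gamma_\xi=\mathcal{CN}(0,\xi)$. The mean of $f(|y|^2)$ under this law is

$$\hat f(\xi)=\frac1\xi\int_0^\infty f(t)e^{-t/\xi}\,dt.$$

The transform of $tf(t)$ is $\xi(\xi\hat f)'$, and that of $\int_0^tf$ is $\xi\hat f$.

A *test function* is a moderate $u:\mathbb C^2\to\mathbb C$ satisfying $u(e^{i\phi}y_1,e^{i\psi}y_2)=e^{i(\phi-\psi)}u(y_1,y_2)$. We identify functions that agree almost everywhere. The *kernel* of $u$ is

$$\alpha(\xi_1,\xi_2)=\frac{1}{\xi_1\xi_2}\int u\,\bar y_1y_2\;d(\Gamma_{\xi_1}\otimes\Gamma_{\xi_2}).$$

Both transforms are analytic for positive arguments. They are injective by uniqueness of the Laplace transform. Since $u$ is moderate, $\alpha=O(\xi_k^{-1/2})$ as $\xi_k\to0$ with the other argument fixed.

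Fix $\xi_0>0$ and write $\pi(f)=\int f\,d\pi$. Let $V$ be the space of finitely supported real signed measures on $(\xi_0,\infty)$ with $\pi(\hat m)=0$. Consider $\pi_1,\pi_2\in V$ of mass one, with $v_k=\pi_k(\xi)\ne0$. Put $S=\xi_1/v_1+\xi_2/v_2-1$, and let subscripts on $\alpha$ denote partial derivatives. We shall see that order above 6 on an open set forces

$$\iint S\alpha\;d\pi_1d\pi_2=0,\tag{10}$$

$$\iint S\left[\frac{\xi_2-v_2}{v_2^2}\,\alpha_1+\frac{\xi_1-v_1}{v_1^2}\,\alpha_2+\frac{S^2}{2}\,\alpha_{12}\right]d\pi_1d\pi_2=0.\tag{11}$$

We first solve these equations.

**Lemma 4** *Let the gain function $m$ take both signs on sets of positive measure. Suppose that every member of a two-dimensional complex space of test functions satisfies (10) and (11) for all such $\pi_1,\pi_2$. Then*

$$m(t)=C\,m_*(t/t_1)\quad\text{a.e., for some }C\ne0,\ t_1>0,\tag{12}$$

*and the space contains $u=m(|y_1|^2)|y_1|^{-2}y_1\bar y_2$.*

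*Proof.* An analytic function annihilated by $V$ is a multiple of $\hat m$. An analytic function of two variables annihilated by $V\otimes V$ has the form

$$\hat m(\xi_1)h_2(\xi_2)+h_1(\xi_1)\hat m(\xi_2),\tag{13}$$

with analytic $h_1,h_2$. Both facts follow by testing with $\delta_\xi-\hat m(\xi)\delta_{\xi_*}/\hat m(\xi_*)$, where $\hat m(\xi_*)\ne0$. All resulting identities extend analytically to positive arguments.

*Case 1: $m$ is affine.* After rescaling, $\hat m=\xi-1$ and $v_1=v_2=1$. The measures of mass one span $V$, so both integrands have the form (13).

Putting $\xi_1=1$ in the first integrand gives $\xi\alpha(1,\xi)=C(\xi-1)$. Letting $\xi\to0$ shows that $C=0$.

Next write $\alpha_1(1,\xi)=\hat f(\xi)/\xi$, where $f$ is locally bounded by the definition of the kernel. Putting $\xi_1=1$ in the second integrand gives

$$\tfrac12\xi(\xi\hat f)'-\hat f=C'(\xi-1).$$

Equivalently, $(t/2-1)f(t)=C'(t-1)$ almost everywhere. Boundedness near $t=2$ forces $C'=0$, and hence $f=0$.

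Thus $\alpha$ vanishes to second order on $\xi_1=1$ and, symmetrically, on $\xi_2=1$. Differentiate the representation (13) of $S\alpha$ across these two lines. It follows that $h_1$ and $h_2$ are multiples of $\xi-1$, so $S\alpha$ is a multiple of $(\xi_1-1)(\xi_2-1)$. Second-order vanishing makes this multiple zero. Every test function in the space is therefore zero, so Case 1 cannot occur.

*Case 2: $1,\xi,\hat m$ are linearly independent.* For arbitrary $\pi_k\in V$, put $e_k=\pi_k(1)$ and $v_k=\pi_k(\xi)$. These are independent linear forms on $V$. Let $I_0,I_1,I_2$ be the integrals of $\alpha,\xi_1\alpha,\xi_2\alpha$ against $\pi_1\otimes\pi_2$. Clearing denominators in (10) gives the polynomial identity

$$e_1v_2I_1+e_2v_1I_2=v_1v_2I_0\qquad\text{on }V\times V.$$

Therefore $I_1=0$ whenever $v_1=0$. By bilinearity, $I_1=v_1\pi_2(f_2)$ for an analytic function $f_2$. Likewise $I_2=v_2\pi_1(f_1)$, and then $I_0=e_1\pi_2(f_2)+e_2\pi_1(f_1)$. Hence $\alpha-f_1(\xi_1)-f_2(\xi_2)$ has the form (13). Substituting this into the formula for $I_1$ yields

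$$\pi_1(\xi f_1)\,e_2+\pi_1(\xi\hat m)\,\pi_2(h_2)=0.\tag{14}$$

Since $\xi\hat m$ is not a multiple of $\hat m$, we get $h_2\in\operatorname{span}(1,\hat m)$. The same holds for $h_1$. Absorb the constant parts by adding multiples of $\hat m$ to $f_1$ and $f_2$. Equation (14) now says that $\xi f_1$ is a multiple of $\hat m$, and by symmetry so is $\xi f_2$. With $\beta=\hat m/\xi$, we have shown that

$$\alpha=a\,\beta(\xi_1)+b\,\beta(\xi_2)+c\,\hat m(\xi_1)\hat m(\xi_2).$$

The space has dimension two, so it contains a nonzero member with $b=0$. We show that this member also has $c=0$.

Suppose first that $\hat m=Ce^{\omega\xi}$, where necessarily $\omega\ne0$. The bound $\alpha=O(\xi_1^{-1/2})$ gives $a=0$. For $v_1=v_2=1$, the integrand of (11) is $c\,\hat m(\xi_1)\hat m(\xi_2)$ times a cubic polynomial whose $\xi_1^2\xi_2$ coefficient is $3\omega^2/2$. The functions $1$, $\xi$ and $\xi^j\hat m$, $0\le j\le3$, are independent. We can therefore choose measures of mass and mean one with $\pi_1(\xi^j\hat m)=\delta_{j2}$ and $\pi_2(\xi^j\hat m)=\delta_{j1}$. Equation (11) gives $c=0$.

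Otherwise $\hat m'$ is not a multiple of $\hat m$, and we can choose $\pi_2$ in (11) with $\pi_2(\hat m')\ne0$. Multiply (11) by $v_1^3$. The result is polynomial in $\pi_1$, so it also holds when $v_1=0$. There it reads

$$c\;\pi_2(\hat m')\;\pi_1\!\left(\xi^2\hat m+\tfrac12\xi^3\hat m'\right)=0.$$

If $c\ne0$, then $\xi^2\hat m+\frac12\xi^3\hat m'=C_1\xi+C_2\hat m$ with real constants $C_1,C_2$. For $M(t)=\int_0^tm$, this means

$$\tfrac12tM=C_1t+C_2M'\qquad\text{a.e.}$$

If $C_2=0$, then $m=0$. If $C_2\ne0$, then $m=M'$ is a multiple of $te^{t^2/(4C_2)}$. Neither function changes sign, so again $c=0$.

We may thus take $\alpha=\beta(\xi_1)$, which is the kernel of the stated function $u$. Equation (11) becomes

$$v_2^{-3}\big(\pi_2(\xi^2)-v_2^2\big)\,\pi_1(\beta')=0.$$

On the measures of mass one in $V$, the function $v_2$ is affine and nonconstant. Its square cannot equal the affine function $\pi_2(\xi^2)$ identically. Therefore $\beta'=2\omega\hat m=2\omega\xi\beta$ for some real $\omega$, and $\hat m=C\xi e^{\omega\xi^2}$. The transform of $t^k$ is $k!\,\xi^k$, so

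$$m(t)=C\sum_{j\ge0}\frac{\omega^jt^{2j+1}}{j!\,(2j+1)!}\qquad\text{a.e.}$$

A sign change requires $\omega<0$, which gives (12). ∎

We can now prove the main result.

**Proposition 2** *Fix any $N\ge2$ and any rule.*

*(i) Among its regular operating points with sources in $\mathcal S_4$, those of order at most 6 form an open dense set.*

*(ii) Among its regular operating points with sources in $\mathcal S_\infty$, those of order at most 10 form an open dense set. The same holds with 6 in place of 10 unless the gain function has the form (12).*

*Proof.* Openness was noted in Remark 1. For density, let $\mathcal N$ be a nonempty open set of regular operating points, in either source class, all of order greater than 6. We show that (12) holds, that the class cannot be $\mathcal S_4$, and that in $\mathcal S_\infty$ the set $\mathcal N$ contains a point of order at most 10.

Fix a point of $\mathcal N$. We shall vary only the first two sources and their gains, and take $\Delta_{12}=\bar\Delta_{21}$ to be the only nonzero entries of $\boldsymbol\Delta$. Each output has a positive density, so (3) and regularity imply that $m$ takes both signs on sets of positive measure.

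*Step 1: test functions.* Average $a_1U_{12}+a_2\bar U_{21}$ over $y_3,\dots,y_N$ to obtain a test function $u$. By quarter-turn symmetry, the differential of $a_1F_{12}+a_2\bar F_{21}$ involves only $\varepsilon_{12}$ and $\bar\varepsilon_{21}$. Changing these entries leaves the other outputs unchanged and independent of $(y_1,y_2)$. Thus $u=0$ makes the differential zero, and regularity then gives $a_1=a_2=0$. These test functions form a two-dimensional space.

*Step 2: two Taylor coefficients.* Take $\mathbf K=\mathbf D$. Let $P_k$ be the law of $y_k$ at $\boldsymbol\Delta=0$, let $v_k$ be its variance, and put $r=d_1d_2\Delta_{12}$. With $w_k=d_kg_ks_k$, the pair $(y_1,y_2)$ equals $\mathbf W\mathbf w$ plus Gaussian noise and has covariance $\mathbf R$, where

$$\mathbf W=\begin{pmatrix}1&r/v_2\\\bar r/v_1&1\end{pmatrix},\qquad\mathbf R=\begin{pmatrix}v_1&r\\\bar r&v_2\end{pmatrix}.$$

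Let $\chi$ be the characteristic function of $P_1\otimes P_2$. The characteristic function $\mathrm E\exp(i\operatorname{Re}\boldsymbol\zeta^H\mathbf y)$ of the pair is then

$$\chi(\mathbf W^H\boldsymbol\zeta)\,\exp\!\left(-\tfrac14\boldsymbol\zeta^H\big[\mathbf R-\mathbf W\operatorname{diag}(v_1,v_2)\mathbf W^H\big]\boldsymbol\zeta\right).\tag{15}$$

Denote the coefficients of $r$ and $r|r|^2$ in $\mathrm E\,u$ by $Q_1$ and $Q_3$. They vanish on $\mathcal N$, because Lemma 2 gives $\mathbf F(\mathbf D,\mathbf G)=O(\theta^4)$ there.

By (15), each coefficient is the integral of $u$ against a differential operator applied to the density of $P_1\otimes P_2$. The operator's coefficients are polynomials in $\mathbf y,\bar{\mathbf y},1/v_1,1/v_2$. Treating $v_1,v_2$ as separate parameters, we see that $Q_1$ and $Q_3$ are bilinear in $(P_1,P_2)$ and polynomial in $1/v_1,1/v_2$.

Evaluate these forms at $P_k=\Gamma_{\xi_k}$. For small $r$, (15) is then Gaussian, with covariance entries

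$$C_{11}=\xi_1+|r|^2\frac{\xi_2-v_2}{v_2^2},\qquad C_{22}=\xi_2+|r|^2\frac{\xi_1-v_1}{v_1^2},\qquad C_{12}=rS.$$

The Gaussian mean $H$ of $u$ satisfies $\partial_{C_{12}}\partial_{C_{21}}H=\partial_{C_{11}}\partial_{C_{22}}H$. This case of Price's theorem [11] follows directly from the characteristic function. Together with the phase symmetry of $u$, it gives

$$H=C_{12}\,\alpha(C_{11},C_{22})+\tfrac12C_{12}|C_{12}|^2\,\alpha_{12}(C_{11},C_{22})+O(|C_{12}|^5).$$

On Gaussian pairs, $Q_1$ and $Q_3$ are therefore exactly the integrands in (10) and (11).

*Step 3: passage to signed mixtures.* Let $P_k^\pm$ be the laws of $(1\pm\delta)y_k$ at the fixed operating point. For small $\delta>0$, regularity implies that $m$ has means of opposite signs under these two laws. Let $\tau_k$ be $(1-\delta)^2$ times the noise variance in $y_k$, and put $\xi_0=\max(\tau_1,\tau_2)$.

Consider a probability mixture of $P_k^+$, $P_k^-$ and finitely many $\Gamma_\xi$ with $\xi>\xi_0$. It is the law of $w+n$, where $n\sim\Gamma_{\tau_k}$ is independent of $w$. If it has variance $v$ and gives $m$ mean zero, it defines an operating point in the same source class through

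$$s_k=w/\sqrt{v-\tau_k},\qquad g_k=1-\tau_k/v,\qquad d_k=\sqrt{v/g_k}.$$

Fix $\delta$ so small that the point obtained from $P_k^\pm$ alone lies in $\mathcal N$.

For any finite list of Gaussian components, consider all real weights that give total mass one and give $m$ mean zero. They form an affine space, parametrized by the Gaussian weights. Sufficiently small positive Gaussian weights give an open subset corresponding to points of $\mathcal N$.

Substitute the mixture variances for $v_1,v_2$ and clear denominators. Then $Q_1$ and $Q_3$ become polynomials in the weights. They vanish on an open set, and hence on the whole product of the two affine spaces. Setting the weights of $P_k^\pm$ to zero gives (10) and (11).

Lemma 4 now proves (12). It also shows that a fixed combination of $Z_{12}$ and $\bar Z_{21}$ equals $\mathrm E\,\varphi(y_1)\bar y_2$, where $\varphi$ is obtained from $m$ as in (5). Lemma 3 applies to this combination, and its $(2,1)$ term vanishes by (7).

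*Step 4: the class $\mathcal S_4$.* The remaining cubic term in (8) is a nonzero multiple of

$$\bar r^{\,3}\;\mathrm E[\bar s_2^{\,4}]\;\mathrm E[y_1^4q'''(|y_1|^2)].\tag{16}$$

We make both expectations nonzero without leaving $\mathcal N$. First move a small part of the noise in $y_1$ into $w_1$. This preserves the law of $y_1$ and gives $w_1$ a density.

The last expectation in (16) is $\mathrm E\,\Psi(w_1)$, where $\Psi$ is the Gaussian smoothing of $y^4q'''(|y|^2)$. Smoothing is injective on moderate functions, and $q'''\not\equiv0$. Thus the real-analytic function $\Psi$ is nonzero almost everywhere. Since $\Psi(e^{i\phi}w)=e^{4i\phi}\Psi(w)$, there is a quarter-turn symmetric variable with the same modulus law as $w_1$ on which $\Psi>0$ almost surely.

Mix its law into that of $w_1$. This preserves the variance and (3), and makes $\mathrm E\,\Psi(w_1)\ne0$ for all but at most one mixing weight. Do the same for $w_2$, with $w^4$ in place of $\Psi$. Small weights give a point of $\mathcal N$ at which (16) is nonzero. Its order is at most 6, a contradiction.

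*Step 5: the class $\mathcal S_\infty$.* By (7), the fifth-degree term in (8) is a nonzero multiple of

$$r|r|^4\;\kappa_{3,3}(y_2)\;\mathrm E\big[(tm')'(|y_1|^2)\big].\tag{17}$$

Both statistical factors are polynomials in the mixture weights of Step 3. On signed Gaussian mixtures they equal, respectively,

$$6\pi_2(\xi^3)-18v_2\pi_2(\xi^2)+12v_2^3\qquad\text{and}\qquad\pi_1(\hat m').$$

For $\hat m=C\xi e^{\omega\xi^2}$ with $\omega<0$, the functions $1,\xi,\xi^2,\xi^3,\hat m,\hat m'$ are independent. Neither polynomial is therefore identically zero. It follows that (17) is nonzero at some point of $\mathcal N$, and that point has order at most 10. ∎

### 4.3. Known Constant Modulus Sources

A rule could be tuned to a particular source law outside the dense set of Proposition 2. If the rule normalizes output power, such tuning does not raise the order for QPSK, the constellation used in [1].

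**Proposition 3** *Fix any rule with $m(t)=t-1$ and any constant modulus sources in $\mathcal S_4$. For almost every $(g_1,\dots,g_N)\in(0,1)^N$, the operating point either is not regular or has order at most 6.*

*Proof.* Here $d_n=g_n^{-1/2}$ and $v_n=1$. The coefficients $Q_1,Q_3$ of Step 2 are real-analytic in $(g_1,\dots,g_N)$. If the claim fails, they vanish on a set of positive measure, and hence everywhere. Take $g_3,\dots,g_N$ and the test functions of Step 1 from one regular point.

Rotating $P_1$ and $r$ by the same angle rotates $y_1$ by that angle. Hence $Q_1$ and $Q_3$ are unchanged by rotations of $P_1$, and likewise of $P_2$. We may therefore replace each output law by its circular average $P^{(g)}$. With $X=|\zeta|^2/4$, its characteristic function is

$$J_0(2\sqrt{gX})\,e^{-(1-g)X}=e^{-X}\sum_{n\ge0}\mathcal L_n(1)\frac{(gX)^n}{n!},$$

where $J_0$ is the Bessel function and $\mathcal L_n$ is the Laguerre polynomial. The densities thus satisfy

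$$\partial_g^nP^{(g)}\big|_{g=0}=(-1)^n\mathcal L_n(1)\,\partial_\xi^n\Gamma_\xi\big|_{\xi=1}.$$

We have $\mathcal L_0(1)=1$. For $n\ge2$,

$$n!\,\mathcal L_n(1)=\sum_{k=0}^n(-1)^k\binom nk\frac{n!}{k!}\equiv(-1)^n\pmod n,$$

so $\mathcal L_n(1)\ne0$.

Let $\Lambda$ be $Q_1$ or $Q_3$ with one argument fixed. Gaussian decay permits differentiation under its defining integral. If $\Lambda$ annihilates every $P^{(g)}$, all Taylor coefficients of $\Lambda(\Gamma_\xi)$ at $\xi=1$ vanish except possibly the linear one. Thus $\Lambda(\Gamma_\xi)$ is a multiple of $\xi-1$, and $\Lambda$ annihilates every Gaussian mixture with mixing measure in $V$.

Applying this in each argument in turn gives (10) and (11). Since $m$ is affine, this contradicts Lemma 4. ∎

## 5. AN EXPLICIT EXAMPLE

Take two 8-PSK sources with $g_1=g_2=g$ and $G_{12}=cg$. Here $c>0$ is the correlation coefficient of the two M-GEF outputs. Put $\lambda=g/(1-g)$ and $\delta=K_{12}/K_{11}$. Equation (2) gives $L\sim(1+\lambda)|\delta|^2$ as $c\to0$.

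For cubic EASI, symmetry gives the stationary point $\mathbf K=\mathbf G^{-1/2}$. For the other two rules, we use (4), (8) and (9), with $\kappa_{2,2}=-1$ and $\kappa_{3,3}=4$. The leading terms are as follows.

| Rule | $\delta$ | $L/(1+\lambda)$ |
|---|---|---|
| Cubic EASI | $-c/2$ | $c^2/4$ |
| CM | $c^3$ | $c^6$ |
| Rule (5) with $m_*$, for $g$ near 1 | $b(g)\,c^5$ | $b(g)^2c^{10}$ |

As $g\to1$,

$$b(g)\to\tfrac23t_0^2\left(1+\frac{t_0m_*''(t_0)}{m_*'(t_0)}\right)\approx14.9,\qquad t_0\approx2.69.$$

These values come from evaluating the series (6), not from simulation.

## 6. CONCLUSIONS

Removing the whitening constraint from EASI improves its approximation of the M-GEF, but only up to a fixed order. For the rules of Definition 1, the best generic SINR loss near an orthogonal mixture has order $\theta^6$ for quarter-turn symmetric sources and $\theta^{10}$ for circular sources. The CM rule attains the first order, and the nonlinearity (6) attains the second. In particular, no such rule remains exactly SINR-optimal around all points of an open set of regular operating points.

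The results concern nondegenerate stationary points of the mean update near orthogonal mixtures. They do not address global convergence or the fluctuations caused by a finite step size, which may be substantial for the rapidly growing nonlinearity (6). Updates that couple the gain equations of different outputs, or that single out phase axes, are also not covered.
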